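\documentclass[a4paper, conference, onecolumn]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\ep}{{\mathbb E}}
\newcommand{\pr}{{\mathbb P}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\LL}{{\mathcal L}}
\newcommand{\VV}{{\mathcal V}}
\newcommand{\nadd}[1]{\boxplus_{#1}}
\newcommand{\com}[1]{{\mathbf #1}_c}
\newcommand{\wth}{\widetilde{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ind}{{\mathbf 1}}

\title{Optimal exponents in reverse entropy inequalities\\ for the geometric distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Relative entropy from a geometric distribution decreases under beamsplitter addition of a
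geometric variable, and under the map to a continuous counterpart. We determine how far it can
fall. For fixed parameters, relative entropy at most $\eps$ afterwards forces relative entropy
at most $\eps^{\theta}$ beforehand, up to a power of $\log(1/\eps)$. The exponent $\theta$ is
explicit and cannot be improved. When both summands are arbitrary independent variables with
fixed positive means, the corresponding bound has exact order $(\log(1/\eps))^{-2}$.
\end{abstract}

\section{Introduction and notation} \label{sec:intro}

Cram\'er proved that a sum of two independent random variables is Gaussian only if both summands
are. This theorem is not stable in relative entropy: Bobkov, Chistyakov and G\"otze \cite{bcg1}
found sums arbitrarily close to Gaussian whose summands stay far from Gaussian. They later showed
\cite{bcg2} that if a fixed amount of Gaussian noise is first added to each summand, then relative
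entropy $\eps$ for the sum gives $O(1/\log(1/\eps))$ for the summands, and that this order is
optimal. Without such smoothing, even the Ornstein--Uhlenbeck flow admits no reverse inequality.
In any fixed time it almost erases the perturbation $1+\frac12\sin(Tx)$ of the Gaussian density
when $T$ is large.

On the non-negative integers $\ZZ_+$, Guha, Shapiro and Garc\'ia-Patr\'on Sanchez \cite{guha}
introduced the beamsplitter addition $\nadd{\eta}$, for which geometric laws take the place of
Gaussians. Johnson and Guha \cite{jg} described it by generating functions, and derived a heat
equation and a de Bruijn identity. If $G$ is geometric with the same mean as $X$, their
log-Sobolev inequality \cite[Corollary IV.4]{jg} is the infinitesimal form of
\begin{equation} \label{eq:decay}
D(X \nadd{\eta} G \| G) \leq \eta\, D(X\|G).
\end{equation}
Their log-sum inequality \cite[Theorem V.1]{jg} gives
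\begin{equation} \label{eq:logsum}
D(\com{X}\|\com{G}) \leq D(X\|G)
\end{equation}
for the continuous counterparts defined below. Since then, the least output entropy for a given
input entropy has been found for both operations \cite{dtg,depalma}, and a recent preprint
\cite{epni} gives a proof of the entropy photon-number inequality. All these results bound the
relative entropy of the output from above.

Here we ask how small the left-hand sides of \eqref{eq:decay} and \eqref{eq:logsum} can be.
Unlike the Gaussian case, there is a power law, with no assumption on $X$, and we find its optimal
exponent. We also find the exact order of stability in Cram\'er's theorem for $\nadd{\eta}$ at
fixed positive means, with no smoothing of the summands.

The closest precedent we know for the power law is lossy population recovery. Moitra and Saks
\cite{moitra} and Polyanskiy, Suresh and Wu \cite{psw} used complex analysis to control a single
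probability $p_X[0]$ by the law of a thinning of $X$, and \cite{psw} gives the optimal exponent
for total variation errors. We borrow their view of a channel as the restriction of a generating
function to a smaller disc. Their extremal problem has a two-sided $\ell^1$ constraint. In ours
the likelihood ratio is bounded only from below, and overcoming this is the main step of the
proof. Linear reverse data processing inequalities in finite dimensions are studied in
\cite{belzig}. Cuesta \cite{cuesta} proves stability under a different hypothesis, the near
independence of the two outputs of a beamsplitter.

\begin{definition} \label{def:basic}
Let $X$ have mass function $p_X$ on $\ZZ_+$.
\begin{enumerate}
\item $G_\lambda$ is geometric with mean $\lambda$, and $G_0=0$. We fix $\lambda>0$ and write
$G=G_\lambda$ and
$$ q=\frac{\lambda}{1+\lambda}, \qquad s=\sqrt q, \qquad \sigma=\sqrt{\lambda(1+\lambda)},
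\qquad \kappa=\frac{s+1/s}{2}>1, $$
so that $p_G[n]=(1-q)q^n$. Primes denote the same quantities for a mean $\lambda'$.
\item The continuous counterpart $\com{X}$ is circularly symmetric on $\CC$, and given $X=n$ the
variable $|\com{X}|^2$ has density $e^{-v}v^n/n!$.
\item With $\LL_n(-t)=\sum_i\binom ni t^i/i!$ the Laguerre polynomials, we put
$\wth_X(t)=\ep\,\LL_X(-t)$.
\end{enumerate}
\end{definition}

Call $X$ \emph{light} if $p_X$ is at most a constant multiple of some geometric mass function.
For every $c>0$,
\begin{equation} \label{eq:lagbound}
|\LL_n(t)| \leq (1+c)^n e^{|t|/c}.
\end{equation}
Hence for light $X$ the function $\wth_X$ is entire, with $i$th derivative $\ep\binom Xi$ at zero.

We use the following facts from \cite{guha} and
\cite[Lemma II.2, Example II.3, Theorem III.1]{jg}. The sum $Z=X\nadd{\eta}Y$ is obtained by
applying a Markov kernel to the independent pair $(X,Y)$, with
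$\ep[Z|X,Y]=\eta X+(1-\eta)Y$. It sends geometric pairs to geometric variables, and therefore
light pairs to light variables. For light variables,
\begin{equation} \label{eq:product}
\wth_Z(t)=\wth_X(\eta t)\,\wth_Y((1-\eta)t), \qquad \wth_{G_\lambda}(t)=e^{\lambda t}.
\end{equation}
Logarithms are natural. The letters $c$ and $C$ denote positive constants which may change from
line to line, and which depend only on the fixed parameters $\lambda,\mu,\eta$.

The paper is arranged as follows. Section \ref{sec:gen} describes both operations in terms of
Meixner polynomials. Section \ref{sec:reverse} states the power law, Theorem \ref{thm:reverse},
and Section \ref{sec:cramer} states the stability result, Theorem \ref{thm:cramer}. Section
\ref{sec:conc} lists what remains open. The proofs occupy Sections
\ref{sec:proofgen}--\ref{sec:proofcramer}, and an Appendix gives the optical meaning of the
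results.

\section{Generating functions and Meixner polynomials} \label{sec:gen}

We treat \eqref{eq:decay} and \eqref{eq:logsum} together.

\begin{definition} \label{def:channel}
The channel $\Phi$ and the number $\rho$ are given by one of the following.
\begin{enumerate}
\item[(a)] Heat flow: for fixed $0<\eta<1$ and $\mu\geq0$,
$$ \Phi X=X\nadd{\eta}G_\mu, \qquad \lambda'=\eta\lambda+(1-\eta)\mu, \qquad
\rho=\eta\sigma/\sigma'. $$
\item[(b)] Continuous counterpart: $\Phi X=|\com{X}|^2$ and $\rho=s$.
\end{enumerate}
\end{definition}

In case (a) we have
\begin{equation} \label{eq:means}
\eta\lambda\leq\lambda', \qquad \eta(1+\lambda)<1+\lambda',
\end{equation}
so $0<\rho<1$ in both cases. The choice $\mu=0$ is binomial thinning. In case (b), circular
symmetry gives $D(\Phi X\|\Phi G)=D(\com{X}\|\com{G})$.

Define the Meixner polynomials $M_j$ by
\begin{equation} \label{eq:meixner}
e^{-\lambda t}\LL_n(-t)=\sum_{j=0}^\infty M_j(n)\frac{(\sigma t)^j}{j!}.
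\end{equation}
The first two parts of the next lemma are classical.

\begin{lemma} \label{lem:gen}
Let $\nu_0$ be the law of $\Phi G$.
\begin{enumerate}
\item $M_j$ has degree $j$, the $M_j$ form an orthonormal basis of $L^2(p_G)$, and for $|w|<1$
$$ m_w(n):=\sum_{j}M_j(n)w^j=\frac{(1+w/s)^n}{(1+sw)^{n+1}}. $$
\item There is an orthonormal basis $U_0=1,U_1,\ldots$ of $L^2(\nu_0)$ such that
$\ep[U_j(\Phi X)|X=n]=\rho^jM_j(n)$.
\item The function $h_z(v):=\sum_jU_j(v)z^j$ is analytic in $|z|<1$. It satisfies
$|h_z(v)|\leq C$ for all $v$ in the support of $\nu_0$ and all $z$ with
$\re z+(\kappa/\rho)|z|^2\leq0$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof} See Section \ref{sec:proofgen}. \end{IEEEproof}

\section{Reverse heat flow and log-sum inequalities} \label{sec:reverse}

We first note that the constants in \eqref{eq:decay} and in the log-Sobolev inequality of
\cite{jg} cannot be lowered for all $X$ at once, even though the means are matched. The device of
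hiding part of a moment in a remote component is familiar from the Gaussian case \cite{cfp}.

\begin{example} \label{ex:forward}
Write $g(m)=H(G_m)$ and take $0<d<\lambda<m$. Let $X$ be the mixture of $G_{\lambda-d}$ and $G_m$
that has mean $\lambda$. As $m\to\infty$, the weight of $G_m$ is asymptotic to $d/m$, so its
contribution to the entropy vanishes. Thus
$$ D(X\|G)\to g(\lambda)-g(\lambda-d), \qquad
D(X\nadd{\eta}G\|G)\to g(\lambda)-g(\lambda-\eta d). $$
The ratio of the second limit to the first tends to $\eta$ as $d\to0$.

The log-Sobolev inequality \cite[Corollary IV.4]{jg} reads $D(X\|G)\leq I(p_X)$, where
$$ I(p)=\sum_n(n+1)\bigl(\lambda p[n]-(1+\lambda)p[n+1]\bigr)
\log\frac{\lambda p[n]}{(1+\lambda)p[n+1]}. $$
This functional is convex, and equals $(\lambda-m)(g'(m)-g'(\lambda))$ at $G_m$. Hence
$\limsup_{m\to\infty}I(p_X)\leq d\,g'(\lambda-d)$, and $I(p_X)/D(X\|G)$ comes arbitrarily close
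to $1$.
\end{example}

For other variables the output is much closer to equilibrium than \eqref{eq:decay} and
\eqref{eq:logsum} indicate. The following exponent says how much closer it can be.

\begin{definition} \label{def:theta}
Let $r\in(0,1)$, $b$ and $\theta$ be given by
$$ r+\frac1r=\frac{s+1/s}{\rho}, \qquad b=\frac{r(1-\rho r)}{\rho-r}, \qquad
\theta=\frac{\log b}{\log r}. $$
\end{definition}

We show in Section \ref{sec:geometry} that $r<s<b<1$, so that $0<\theta<1$.

\begin{theorem} \label{thm:reverse}
Fix $\lambda>0$ and a channel $\Phi$ as in Definition \ref{def:channel}. For every
$0<\eps\leq1/2$:
\begin{enumerate}
\item Every $X$ on $\ZZ_+$ with $D(\Phi X\|\Phi G)\leq\eps$ satisfies
$$ D(X\|G)\leq C\,\eps^\theta\,(\log(1/\eps))^{15}. $$
\item Some $X$ with mean $\lambda$ and $1/2\leq p_X/p_G\leq3/2$ satisfies
$D(\Phi X\|\Phi G)\leq\eps$ and
$$ D(X\|G)\geq c\,\eps^\theta\,(\log(1/\eps))^{-1/2}. $$
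\end{enumerate}
In particular, with or without the constraint $\ep X=\lambda$,
\begin{equation} \label{eq:powerlaw}
\inf\{D(\Phi X\|\Phi G): D(X\|G)\geq\delta\}=\delta^{1/\theta+o(1)}
\qquad\text{as }\delta\to0.
\end{equation}
\end{theorem}
\begin{IEEEproof} See Section \ref{sec:proofreverse}. \end{IEEEproof}

\begin{example} \label{ex:values}
Take $\lambda=1$. Then $1/\theta\approx10.66$ for the flow in \eqref{eq:decay} with $\eta=1/2$,
$1/\theta\approx4.20$ for thinning by $1/2$, and $1/\theta\approx6.26$ for the log-sum
inequality \eqref{eq:logsum}.

For the log-sum inequality with general $\lambda$ we have $r+1/r=1+1/q$. Hence $r<q<b^2$, and
$1/\theta>2$ always. As $\lambda\to\infty$ we have $1-r\sim\lambda^{-1/2}$ and
$1-b\sim\lambda^{-3/2}/4$, so that $1/\theta\sim4\lambda$.
\end{example}

\section{Stability of Cram\'er's theorem} \label{sec:cramer}

If $X\nadd{\eta}Y$ is geometric then so are $X$ and $Y$, by Cram\'er's theorem for the continuous
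counterparts. Theorem \ref{thm:reverse} quantifies this when $Y$ is known to be geometric. In
general the deviations of $X$ and $Y$ can cancel, and the power law is lost.

\begin{theorem} \label{thm:cramer}
Fix $\lambda,\mu>0$ and $0<\eta<1$, and put $\lambda'=\eta\lambda+(1-\eta)\mu$. For
$0<\eps\leq1/2$, consider independent $X$ and $Y$ on $\ZZ_+$ with means $\lambda$ and $\mu$ such
that $D(X\nadd{\eta}Y\|G_{\lambda'})\leq\eps$.
\begin{enumerate}
\item Every such pair satisfies
$$ D(X\|G_\lambda)+D(Y\|G_\mu)\leq\frac{C}{(\log(1/\eps))^2}. $$
\item Some such pair satisfies
$$ \min\{D(X\|G_\lambda),D(Y\|G_\mu)\}\geq\frac{c}{(\log(1/\eps))^2}. $$
\end{enumerate}
\end{theorem}
\begin{IEEEproof} See Section \ref{sec:proofcramer}. \end{IEEEproof}

\section{Conclusions} \label{sec:conc}

For fixed parameters, a small relative entropy $\delta$ can be reduced to
$\delta^{1/\theta+o(1)}$ by a geometric summand, and to $\exp(-\Theta(\delta^{-1/2}))$ by a
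well-chosen general summand. Neither reduction can be exceeded. Since
$D(Z\|G_{\lambda'})=H(G_{\lambda'})-H(Z)$ when $Z$ has mean $\lambda'$, these results limit any
refinement of the entropy inequalities for $\nadd{\eta}$.

We have not determined the correct power of the logarithm in Theorem \ref{thm:reverse}, and have
made no attempt to reduce the power $15$. We also leave open the dependence of the constants on
the parameters, the case of identically distributed summands, and the extension to quantum states
that are not diagonal in the number basis.

\section{Proof of Lemma \ref{lem:gen}, and two entropy estimates} \label{sec:proofgen}

\begin{IEEEproof}[Proof of Lemma \ref{lem:gen}]
1) By \eqref{eq:meixner},
$\sigma^jM_j(n)=\sum_i\binom ji(-\lambda)^{j-i}\binom ni$. Summing against $(w/\sigma)^j$ gives
the formula for $m_w$, because $\lambda/\sigma=s$ and $(1+\lambda)/\sigma=1/s$. For small $w$ and
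$\tilde w$,
$$ \ep\,m_w(G)m_{\tilde w}(G)=\frac{1-s^2}{(1+sw)(1+s\tilde w)-(s+w)(s+\tilde w)}
=\frac1{1-w\tilde w}, $$
which is orthonormality. Polynomials are dense in $L^2$ of any law with an exponential moment.

2) In case (a), let $U_j=M_j'$ be the Meixner polynomials for the mean $\lambda'$. If $X=n$, then
\eqref{eq:product} gives $e^{-\lambda't}\wth_{\Phi X}(t)=e^{-\lambda\eta t}\LL_n(-\eta t)$, and we
compare coefficients. In case (b), $\nu_0$ is exponential with mean $1+\lambda$, and we let
$U_j(v)=(-1)^j\LL_j(v/(1+\lambda))$. The generating functions are
$$ \text{(a)}\quad h_z(v)=\frac{(1+z/s')^v}{(1+s'z)^{v+1}}, \qquad
\text{(b)}\quad h_z(v)=\frac1{1+z}\exp\left(\frac{(1-q)vz}{1+z}\right). $$
For small $z$, integrating the second against $e^{-v}v^n/n!$ gives
$(1+z)^n/(1+qz)^{n+1}=m_{sz}(n)$, as required.

3) Analyticity is visible from these formulas. The stated condition implies
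$|z|\leq\rho/\kappa<1$, so the factors $1/(1+s'z)$ and $1/(1+z)$ are bounded. In case (b) it also
implies $\re z+|z|^2\leq0$, which is $\re(z/(1+z))\leq0$. In case (a) we need
$|1+z/s'|\leq|1+s'z|$, which is equivalent to $\re z+\kappa'|z|^2\leq0$. So it suffices that
$\rho\kappa'\leq\kappa$. This follows from \eqref{eq:means}, since
$2\kappa/\sigma=1/\lambda+1/(1+\lambda)$.
\end{IEEEproof}

We shall use the standard bounds $\int(\sqrt f-1)^2d\nu_0\leq D(\nu\|\nu_0)\leq\chi^2(\nu\|\nu_0)$,
where $f=d\nu/d\nu_0$, together with the following estimates.

\begin{lemma} \label{lem:tools}
Let $X$ take values in $\ZZ_+$.
\begin{enumerate}
\item For every $N\in\ZZ_+$,
\begin{equation} \label{eq:split}
D(X\|G)\leq\sum_{n<N}\frac{(p_X[n]-p_G[n])^2}{p_G[n]}+q^N+C\,\ep[1+X;\,X\geq N].
\end{equation}
\item Suppose that $V\geq0$, that $\ep[V|X]\geq\eta X$ for some $\eta>0$, and that
$D(V\|V_0)\leq\eps$ with $V_0$ geometric or exponential. Then, with $C$ and $c_1>0$ depending only
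on $\eta$ and $V_0$,
\begin{equation} \label{eq:tail}
\ep[X;\,X\geq n]\leq C(\eps+e^{-c_1n}) \qquad\text{for all }n\geq0.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
1) Write $D(X\|G)=\sum_n(p_X\log(p_X/p_G)-p_X+p_G)$. Use $\log x\leq x-1$ for $n<N$, and
$\log(p_X[n]/p_G[n])\leq C(1+n)$ for $n\geq N$.

2) Choose $c$ with $\ep e^{2cV_0}<\infty$. The variational formula for relative entropy gives
$$ c\,\ep[V;\,V>x]\leq\eps+\log\bigl(1+\ep[e^{cV_0};\,V_0>x]\bigr)\leq\eps+Ce^{-cx}. $$
Take $x=\eta n/2$. On $\{X\geq n\}$ we have
$\ep[V\ind_{V>x}|X]\geq\eta X-x\geq\eta X/2$, and \eqref{eq:tail} follows.
\end{IEEEproof}

Part 2) applies under the hypotheses of both theorems, with $V=\Phi X$ or $V=X\nadd{\eta}Y$.
Taking $N=n=0$ shows that $D(X\|G)\leq C$ there. Also, an example for one value of $\eps$ is
admissible for all larger values. It is therefore enough to prove both theorems for small $\eps$.
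From now on we write $L=\log(1/\eps)$.

\section{Proof of reverse inequality, Theorem \ref{thm:reverse}} \label{sec:proofreverse}

\subsection{Changes of variable} \label{sec:geometry}

We attach to $w$ the three variables
$$ y=s\,\frac{s+w}{1+sw}, \qquad z=\frac w\rho, \qquad
\zeta=r\,\frac{z+r}{1+rz}=\frac{w+\rho r}{w+\rho/r}. $$
By Lemma \ref{lem:gen},
\begin{equation} \label{eq:my}
q^nm_w(n)=\frac{y^n}{1+sw}.
\end{equation}
Since $\rho r+\rho/r=2\kappa$, both $y$ and $\zeta$ map the half-plane $\re w>-\kappa$ onto the
unit disc. Both have real coefficients and send $\infty$ to $1$. Hence
$$ \zeta=B(y):=\frac{y-a}{1-ay}, $$
where $a$ is the value of $y$ at $w=-\rho r$. Definition \ref{def:theta} gives $r<s$. As $y$
increases from $0$ to $q$ on $-s\leq w\leq0$, we obtain $0<a<q$. Direct calculation shows:
\begin{enumerate}
\item[(i)] $|\zeta|<r$ if and only if $|z|<1$.
\item[(ii)] $|\zeta|\leq r^2$ if and only if $\re z+(\kappa/\rho)|z|^2\leq0$. The point $z=0$
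corresponds to $\zeta=r^2$.
\item[(iii)] $|y|=s$ if and only if $|w|=1$. On this circle $|B(y)|$ is largest at $y=-s$, that
is, at $w=-1$. The maximum is
$$ \frac{s+a}{1+as}=\frac{1-\rho r}{\rho/r-1}=b, $$
and so $s<b<1$.
\end{enumerate}

\subsection{The example}

\begin{IEEEproof}[Proof of Theorem \ref{thm:reverse}.2)]
For $k\geq1$, define
$$ \sum_nd_ny^n=\tfrac18(y-q)^2B(y)^k, \qquad p_X[n]=p_G[n](1+d_n). $$
Since $|B|=1$ on the unit circle, $|d_n|\leq1/2$. The double zero at $y=q$ shows that $p_X$ has
total mass $1$ and mean $\lambda$. By \eqref{eq:my},
$$ A(w):=\sum_{j\geq1}\ep M_j(X)\,w^j=\frac{(1-q)(y-q)^2}{8(1+sw)}\,\zeta^k . $$
By Lemma \ref{lem:gen} and Parseval's identity, $\chi^2(X\|G)$ is the mean of $|A|^2$ on $|w|=1$,
and $\chi^2(\Phi X\|\Phi G)$ is its mean on $|w|=\rho$. Thus (i) gives
$D(\Phi X\|\Phi G)\leq C_0r^{2k}$ for a constant $C_0$.

On $|w|=1$, the factor in front of $\zeta^k$ is bounded away from zero. By (iii),
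$|\zeta|\geq b(1-C/k)$ on an arc of length $k^{-1/2}$ about $w=-1$. Since
$(1+d)\log(1+d)-d\geq d^2/3$ for $|d|\leq1/2$, for large $k$ we obtain
$$ D(X\|G)\geq\tfrac13\chi^2(X\|G)\geq c\,k^{-1/2}b^{2k}. $$
Take the least $k$ with $C_0r^{2k}\leq\eps$, and use $b=r^\theta$.
\end{IEEEproof}

\subsection{Majorants on the integers}

The discrete Laguerre functions $\ell_j$ are defined by
\begin{equation} \label{eq:ell}
\sum_n\ell_j(n)y^n=\frac{\sqrt{1-a^2}}{1-ay}B(y)^j .
\end{equation}
They form an orthonormal basis of $\ell^2(\ZZ_+)$, because the right-hand sides are the images of
the monomials under a unitary change of variable in the Hardy space. Summing a geometric series
gives
\begin{equation} \label{eq:elldual}
\sum_j\ell_j(n)\zeta^j=\frac{\sqrt{1-a^2}}{1+a\zeta}\,y^n, \qquad y=B^{-1}(\zeta).
\end{equation}
By partial fractions, the real span $\VV_k$ of $\ell_0,\ldots,\ell_k$ consists of the sequences
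$a^nP(n)$ with $P$ a real polynomial of degree at most $k$.

Let $k\geq2$ be even. Cauchy's estimate on $|y|=a^{-1/2}$ gives
$|\ell_j(n)|\leq C^{j+1}a^{n/2}$. Hence $|v(n)|\leq C^ka^{n/2}\|v\|_2$ for $v\in\VV_{k+1}$. As
$\|v\|_2\leq\|v\|_1$, we can fix an integer $R$ with $2k\leq R\leq Ck$ such that
$\sum_{n>R}|v(n)|\leq\|v\|_1/(4(R+1))$ on $\VV_{k+1}$. It follows that
\begin{equation} \label{eq:range}
\|v\|_1\leq2(R+1)\max_{n\leq R}|v(n)|, \qquad \|v\|_\infty=\max_{n\leq R}|v(n)|
\qquad (v\in\VV_{k+1}).
\end{equation}

The next lemma will turn a one-sided bound on $p_X$ into a two-sided one. Its proof uses products
of factors $(n-x)(n-x-1)$, which are non-negative on the integers and are standard in discrete
moment problems \cite{karlin}. What matters for the exponent is that the degree rises only by one.

\begin{lemma} \label{lem:major}
For every $v\in\VV_k$ there is $v^*\in\VV_{k+1}$ such that $v^*\geq|v|$ on $\ZZ_+$ and
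$\|v^*\|_1\leq Ck^5\|v\|_\infty$.
\end{lemma}
\begin{IEEEproof}
Choose nodes $n_0,\ldots,n_k$ in $\{0,\ldots,R\}$ that maximize $|\det(\ell_j(n_i))_{i,j\leq k}|$.
By Cramer's rule, the corresponding Lagrange basis $v_0,\ldots,v_k$ of $\VV_k$ satisfies
$|v_i|\leq1$ on $\{0,\ldots,R\}$. Since $|v|\leq\|v\|_\infty\sum_i|v_i|$ on $\ZZ_+$, it suffices
to majorize each $|v_i|$ by an element of $\VV_{k+1}$ with $\ell^1$ norm at most $Ck^4$.

Write $|v_i(n)|=\gamma a^n|P(n)|$, where $\gamma>0$ and $P$ is monic with integer zeros
$0\leq x_1<\cdots<x_k\leq R$. Factor $P=P_1P_2$ into monic polynomials, giving $P_1$ the zeros of
odd index and $P_2$ those of even index. Since
$$ x_1<x_1+1\leq x_2<x_2+1\leq x_3<\cdots, $$
the zeros of any two of the four polynomials $P_1(n)$, $P_1(n-1)$, $P_2(n)$, $P_2(n-1)$ interlace
weakly.

If $Q_1$ and $Q_2$ are two of these four, then $Q_1(n)/Q_2(n)=1+\sum_xe_x/(n-x)$, where $x$ runs
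over the zeros of $Q_2$. By interlacing, the $e_x$ all have the same sign. Their sum is the
difference between the sums of the zeros of $Q_2$ and of $Q_1$, and so has modulus at most $R+1$.
Therefore
\begin{equation} \label{eq:interlace}
|Q_1(n)|\leq(R+2)|Q_2(n)| \qquad\text{at every integer $n$ with $Q_2(n)\neq0$.}
\end{equation}

Now put
$$ S(n)=P_1(n)P_1(n-1)+nP_2(n)P_2(n-1). $$
This has degree $k+1$, and both terms are non-negative on $\ZZ_+$. At least one of $P_1(n-1)$ and
$P_2(n-1)$ is non-zero, and for $n=0$ the first one is. Hence \eqref{eq:interlace} gives
$$ |P(n)|\leq(R+2)S(n) \qquad (n\in\ZZ_+). $$
In the other direction, neither $P_1$ nor $P_2$ vanishes at two consecutive integers. So
\eqref{eq:interlace} gives
$$ S(n)\leq(n+1)(R+2)\max\{|P(n)|,|P(n-1)|\} \qquad (n\geq1). $$
It also gives $S(0)\leq(R+2)|P(0)|$, because $P_2(0)\neq0$.

Thus $(R+2)\gamma a^nS(n)$ belongs to $\VV_{k+1}$, majorizes $|v_i|$, and is at most $Ck^3$ on
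$\{0,\ldots,R\}$. By \eqref{eq:range}, its $\ell^1$ norm is at most $Ck^4$.
\end{IEEEproof}

\subsection{The inequality}

\begin{IEEEproof}[Proof of Theorem \ref{thm:reverse}.1)]
Let $k$ be the largest even integer with $r^{2k}\geq\eps$. Then $cL\leq k\leq CL$ and
$b^{2k}\leq C\eps^\theta$. We work with the relative errors of the tail probabilities,
$$ \delta_n=q^{-n}\pr(X\geq n)-1, \qquad -1\leq\delta_n\leq q^{-n}. $$
Since $a<q$, the series $\beta_j=\sum_n\delta_n\ell_j(n)$ converge absolutely.

\emph{Step 1: the coefficients $\beta_j$.} Let $\nu$ be the law of $\Phi X$ and let
$f=d\nu/d\nu_0$. Put $u_0=(f-1)\ind_{f\leq4}$ and $u=u_0-\int u_0\,d\nu_0$. We have
$u_0^2\leq9(\sqrt f-1)^2$ and $(f-1)\ind_{f>4}\leq3(\sqrt f-1)^2$. Therefore
$$ \nu-\nu_0=u\,\nu_0+\xi, \qquad \int u\,d\nu_0=0, \qquad \|u\|_{L^2(\nu_0)}\leq3\sqrt\eps, $$
where the signed measure $\xi$ has total variation norm at most $6\eps$.

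The law of $\Phi X$ given $X=n$ is at most $\nu_0/p_G[n]$. So we may sum Lemma \ref{lem:gen}.2)
in $L^2$, and obtain $\ep[h_z(\Phi X)|X=n]=m_w(n)$ for $|z|<1$. For $\zeta$ near $0$ we have
$|y|<q$, and $h_z$ is bounded by (ii) and Lemma \ref{lem:gen}.3). Summation by parts and
\eqref{eq:my} then give
\begin{align*}
\sum_n\delta_ny^n&=\frac{y}{y-q}\left(\ep(y/q)^X-\ep(y/q)^G\right)\\
&=\frac{(s+w)(1+sw)}{(1-q)\rho}\left(\frac1z\int h_zu\,d\nu_0+\frac1z\int h_z\,d\xi\right).
\end{align*}
By \eqref{eq:elldual}, multiplying this by $\sqrt{1-a^2}/(1+a\zeta)$ gives
$\sum_j\beta_j\zeta^j$. The factors outside the last bracket are analytic and bounded on
$|\zeta|\leq r$.

Since $u$ is orthogonal to $U_0$, the first term in the bracket is analytic in $|z|<1$. By
Cauchy--Schwarz and (i), its modulus is at most
$3\sqrt\eps\,(1-|z|^2)^{-1/2}\leq C\sqrt\eps/(r-|\zeta|)$. By (ii), the second term is analytic in
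$|\zeta|<r^2$, with modulus at most $C\eps/(r^2-|\zeta|)$. Apply Cauchy's estimate to the two
terms on circles of radii $r(j+1)/(j+2)$ and $r^2(j+1)/(j+2)$. This gives
\begin{equation} \label{eq:beta}
|\beta_j|\leq C(j+1)\left(\sqrt\eps\,r^{-j}+\eps r^{-2j}\right)\leq Ck\,r^{k-j}
\qquad (j\leq k+1).
\end{equation}

\emph{Step 2: positivity.} By \eqref{eq:beta},
$|\sum_n\delta_nv(n)|\leq Ck\|v\|_2\leq Ck\|v\|_1$ for $v\in\VV_{k+1}$. Since $\delta_n\geq-1$, we
have $|\delta_n|\leq\delta_n+2$. For $v\in\VV_k$, Lemma \ref{lem:major} therefore gives
\begin{equation} \label{eq:absolute}
\sum_n|\delta_nv(n)|\leq\sum_n(\delta_n+2)v^*(n)\leq Ck^6\|v\|_\infty.
\end{equation}

\emph{Step 3: recovering $\delta_m$.} Put
$$ K(m,n)=\sum_{j<k}\ell_j(m)\ell_j(n), \qquad
t_m=\Bigl(\sum_{j\geq k}\ell_j(m)^2\Bigr)^{1/2}=\sqrt{1-K(m,m)}. $$
For $n\neq m$, completeness gives $K(m,n)=-\sum_{j\geq k}\ell_j(m)\ell_j(n)$, so that
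$|K(m,n)|\leq t_m$. Fix $m\leq R$. The sequence $v(n)=(n-m)K(m,n)$ lies in $\VV_k$, and
$\|v\|_\infty\leq Rt_m$ by \eqref{eq:range}. Hence \eqref{eq:absolute} gives
$\sum_{n\neq m}|K(m,n)\delta_n|\leq Ck^7t_m$. Since
$\sum_nK(m,n)\delta_n=\sum_{j<k}\beta_j\ell_j(m)$, we obtain
\begin{equation} \label{eq:pointwise}
K(m,m)|\delta_m|\leq\Bigl|\sum_{j<k}\beta_j\ell_j(m)\Bigr|+Ck^7t_m \qquad (m\leq R).
\end{equation}

Parseval's identity on $|y|=s$, with \eqref{eq:ell} and (iii), gives
$\sum_mq^m\ell_j(m)^2\leq Cb^{2j}$. Using \eqref{eq:beta}, the triangle inequality and $r<b<1$,
we deduce that
\begin{equation} \label{eq:weighted}
\sum_mq^m\Bigl(\sum_{j<k}\beta_j\ell_j(m)\Bigr)^2\leq Ck^2b^{2k}, \qquad
\sum_mq^mt_m^2\leq Cb^{2k}.
\end{equation}
Let $N+1$ be the least $m$ with $K(m,m)<1/2$. Since $\sum_mK(m,m)=k$, we have $N+1\leq2k\leq R$.
Since $t_{N+1}^2>1/2$, \eqref{eq:weighted} gives $q^N\leq Cb^{2k}$, and in particular $N\geq0$ for
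small $\eps$. From \eqref{eq:pointwise} and \eqref{eq:weighted},
\begin{equation} \label{eq:main}
\sum_{m\leq N}q^m\delta_m^2\leq Ck^{14}b^{2k}.
\end{equation}

\emph{Step 4: relative entropy.} We have $p_X[m]-p_G[m]=q^m(\delta_m-q\delta_{m+1})$. So
\eqref{eq:main} bounds the sum in \eqref{eq:split} by $Ck^{14}b^{2k}$. It also gives
$$ \pr(X\geq N)=q^N(1+\delta_N)\leq q^N(2+\delta_N^2)\leq Ck^{14}b^{2k}. $$
Applying \eqref{eq:tail} with $n=\lceil L/c_1\rceil$, we find that
$\ep[1+X;\,X\geq N]\leq CL\,\pr(X\geq N)+C\eps$. Now \eqref{eq:split} gives
$D(X\|G)\leq CL^{15}\eps^\theta$.
\end{IEEEproof}

\section{Proof of stability result, Theorem \ref{thm:cramer}} \label{sec:proofcramer}

The upper bound begins by truncating the summands and finding a zero-free disc. This is the
classical approach to stability of decompositions \cite{linnik,bcg2}, with $\wth$ in place of the
characteristic function.

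\begin{IEEEproof}[Proof of Theorem \ref{thm:cramer}.1)]
By symmetry it suffices to bound $D(X\|G)$.

\emph{Step 1: a zero-free disc.} The bound \eqref{eq:tail} holds for both $X$ and $Y$, with a
common $c_1$. Put $X^*=X\ind_{X\leq L/c_1}$. Then
$$ \pr(X\neq X^*)\leq\ep|X-X^*|\leq C\eps, \qquad \pr(X^*\geq n)\leq Ce^{-c_1n}\quad(n\geq0). $$
Hence $\ep\binom{X^*}{i}\leq C^i$ for all $i$, and $|\wth_{X^*}(t)|\leq e^{C|t|}$.

Define $Y^*$ in the same way, and let $Z^*=X^*\nadd{\eta}Y^*$. Differentiating \eqref{eq:product}
gives $\ep\binom{Z^*}{i}\leq C^i$. So for small enough $c$, both $\ep(1+c)^{2Z^*}$ and
$\ep(1+c)^{2G_{\lambda'}}$ are at most $C$. By Pinsker's inequality and the truncation bounds,
$Z^*$ is within $C\sqrt\eps$ of $G_{\lambda'}$ in total variation. Thus \eqref{eq:lagbound} and
Cauchy--Schwarz give
$$ |\wth_{Z^*}(t)-e^{\lambda't}|\leq C\eps^{1/4}e^{C|t|}. $$
It follows that $\wth_{Z^*}$ has no zeros in a disc $|t|\leq cL$. By \eqref{eq:product},
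$\wth_{X^*}$ has no zeros in $|t|\leq2T$, where $T$ is a positive constant multiple of $L$.

\emph{Step 2: coefficients of low degree.} On $|t|\leq2T$, write
$e^{-\lambda t}\wth_{X^*}(t)=e^{\psi(t)}$ with $\psi(0)=0$. Then $\re\psi\leq CT$ and
$|\psi'(0)|=|\ep X^*-\lambda|\leq C\eps$. The Borel--Carath\'eodory theorem gives $|\psi|\leq CT$
on $|t|\leq T$. The Schwarz lemma then gives
$$ |\psi(t)|\leq C\eps|t|+C|t|^2/T \qquad (|t|\leq T). $$
Let $\alpha_j=\ep M_j(X^*)$, so that $\alpha_0=1$ and $|\alpha_1|\leq C\eps$. By
\eqref{eq:meixner} and Cauchy's estimate on $|t|=\sqrt{jT}$, there is a constant $C_1$ with
$$ |\alpha_j|\leq j!\,\sigma^{-j}e^{Cj}(jT)^{-j/2}\leq(C_1j/L)^{j/2} \qquad (2\leq j\leq T). $$
Put $J=\lfloor\min\{T,L/(4C_1)\}\rfloor$. Then
\begin{equation} \label{eq:low}
\sum_{j=1}^J\alpha_j^2\leq C\eps^2+\sum_{j\geq2}(C_1j/L)^2\,4^{2-j}\leq C/L^2.
\end{equation}

\emph{Step 3: the remainder.} Let $\bar p[n]=p_G[n]\sum_{j\leq J}\alpha_jM_j(n)$. By
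\eqref{eq:low}, $\sum_n(\bar p[n]-p_G[n])^2/p_G[n]\leq C/L^2$. Fix
$1<x_0<\min\{e^{c_1},1/s\}$, and put
$$ E(x)=\sum_n(p_{X^*}[n]-\bar p[n])x^n. $$
Then $|E|\leq C$ on $|x|\leq x_0$, by the tail bound for $X^*$ and by Cauchy--Schwarz for
$\bar p$.

The sequences $p_{X^*}$ and $\bar p$ have the same moments up to order $J$. So $E$ has a zero of
order greater than $J$ at $x=1$, and the maximum principle gives
$$ |E(x)|\leq C\left|\frac{x_0(x-1)}{x_0^2-x}\right|^J\leq Ce^{-cL} \qquad (|x|=1). $$
Together with $\pr(X\neq X^*)\leq C\eps$, this shows that $|p_X[n]-\bar p[n]|\leq Ce^{-cL}$ for
every $n$. Take $N=\lceil\sqrt L\rceil$ in \eqref{eq:split} and use \eqref{eq:tail}. We obtain
$$ D(X\|G)\leq C/L^2+Ce^{-cL}q^{-N}+C\bigl(\eps+e^{-c\sqrt L}\bigr)\leq C/L^2. $$
\end{IEEEproof}

Examples limiting the stability of ordinary addition are given in \cite{bcg2} for the Gaussian law
and in \cite{macys} for the Poisson law. Ours rests on the identity
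$(1+\tau/k)^k\,\ep e^{-\tau W}=1$ for a gamma variable $W$. We realize the first factor by a
beamsplitter sum of ones, and the second, up to an exponentially small error, by a mixture of
geometric laws.

\begin{IEEEproof}[Proof of Theorem \ref{thm:cramer}.2)]
Fix $0<\alpha<\min\{1,\lambda,\sigma'/(8e)\}$ so small that
$\beta:=\alpha\eta/(1-\eta)\leq\mu$. Let $k$ be a large integer.

\emph{The summands.} Put $S_1=1$ and $S_k=1\nadd{1/k}S_{k-1}$. By \eqref{eq:product},
$\wth_{S_k}(t)=(1+t/k)^k$. Let $X=S_k\nadd{\alpha}G_{(\lambda-\alpha)/(1-\alpha)}$. Then $X$ is
light, has mean $\lambda$, and satisfies
\begin{equation} \label{eq:HX}
\wth_X(t)=(1+\alpha t/k)^ke^{(\lambda-\alpha)t}.
\end{equation}
Let $W$ have density proportional to $x^{k-1}e^{-kx}$ on $(0,\infty)$. Let $\mathcal A$ be the
event $x_*\leq W\leq2$, where $x_*<1$ solves $x_*e^{-x_*}=2e^{-2}$. Chernoff's bound gives
$\pr(\mathcal A^c)\leq2e^{-ck}$. Since $k(1-x)x^{k-1}e^{-kx}$ is the derivative of $(xe^{-x})^k$,
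we have $\ep[W|\mathcal A]=1$.

Draw $W$ conditionally on $\mathcal A$, and then let $Y$ be geometric with mean
$\mu+\beta(1-W)\in[0,2\mu]$, independently of $X$. Then $Y$ is light, has mean $\mu$, and
satisfies $\wth_Y(t)=e^{(\mu+\beta)t}\,\ep[e^{-\beta tW}|\mathcal A]$.

\emph{The sum is exponentially close to geometric.} For $Z=X\nadd{\eta}Y$, \eqref{eq:product}
gives
$$ e^{-\lambda't}\wth_Z(t)=F(\alpha\eta t), \qquad
F(\tau)=(1+\tau/k)^k\,\ep[e^{-\tau W}|\mathcal A]. $$
We have $|F(\tau)|\leq e^{3|\tau|}$ on $\CC$. For $|\tau|\leq k/4$, the gamma identity and
Cauchy--Schwarz give
$$ |\pr(\mathcal A)F(\tau)-1|\leq e^{|\tau|}\,\pr(\mathcal A^c)^{1/2}
\bigl(\ep e^{2|\tau|W}\bigr)^{1/2}\leq Ce^{-ck+3|\tau|}. $$
For $|\tau|>k/4$ we have $|F(\tau)-1|\leq2e^{-k/4+4|\tau|}$. Thus
$|F(\tau)-1|\leq Ce^{-ck+4|\tau|}$ on all of $\CC$. Cauchy's estimate on $|\tau|=j/4$ gives, for
$j\geq1$,
$$ |\ep M_j'(Z)|=(\alpha\eta/\sigma')^j\,|F^{(j)}(0)|
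\leq Ce^{-ck}(4e\alpha/\sigma')^j\leq Ce^{-ck}2^{-j}. $$
Hence $\sum_j\ep[M_j'(Z)]\,M_j'$ converges in $L^2(p_{G_{\lambda'}})$. Its product with
$p_{G_{\lambda'}}$ has the same moments as $p_Z$. Both sequences decay exponentially, so they are
equal. Therefore
$$ D(Z\|G_{\lambda'})\leq\chi^2(Z\|G_{\lambda'})=\sum_{j\geq1}\bigl(\ep M_j'(Z)\bigr)^2
\leq Ce^{-ck}. $$

\emph{The summands are only polynomially close.} By \eqref{eq:HX}, $\ep\binom Xi\leq\lambda^i$ for
all $i$, and $\ep\binom X2=\lambda^2-\alpha^2/k$. So $\ep X^4\leq C$ and
$\ep G^2-\ep X^2=2\alpha^2/k$. By Cauchy--Schwarz,
$$ \Bigl(\frac{2\alpha^2}k\Bigr)^2\leq\sum_n\bigl(\sqrt{p_X[n]}-\sqrt{p_G[n]}\bigr)^2
\sum_nn^4\bigl(\sqrt{p_X[n]}+\sqrt{p_G[n]}\bigr)^2\leq C\,D(X\|G). $$
Similarly, $\ep Y^4\leq C$ and
$$ \ep Y^2-\ep G_\mu^2=2\beta^2\operatorname{Var}(W|\mathcal A)=2\beta^2/k+O(e^{-ck}), $$
so that $D(Y\|G_\mu)\geq c/k^2$. Taking $k=\lceil C_2L\rceil$ for a large constant $C_2$ completes
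the proof.
\end{IEEEproof}

\appendix

Nothing in this Appendix is needed for the proofs. As explained in the Appendix of \cite{jg}, $X$
corresponds to the one-mode state $\sum_np_X[n]|n\rangle\langle n|$, and $G$ corresponds to
thermal light. Photon counting returns $X$, and heterodyne detection returns $\com{X}$. The
variable $X\nadd{\eta}G_\mu$ is the photon count after a channel with transmissivity $\eta$ and a
thermal environment of mean photon number $\mu$.

By Stein's lemma, $D(X\|G)$ is the best error exponent for testing this state against thermal
light with an ideal counter. Likewise, $D(\Phi X\|\Phi G)$ is the best exponent with the
heterodyne detector or the noisy counter. So \eqref{eq:powerlaw} gives the worst-case cost of
these detectors over number-diagonal states. An ideal exponent $\delta\to0$ falls at worst to
$\delta^{1/\theta+o(1)}$, and for some states of the same energy as the thermal state it falls
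that far. By Example \ref{ex:values}, the loss for heterodyne detection is worse than quadratic at
every positive temperature, and its degree grows like $4\lambda$ for bright light.

Theorem \ref{thm:cramer} concerns one output port of a beamsplitter fed with independent
number-diagonal states of fixed positive energies. That port can be within $e^{-ck}$ of thermal in
relative entropy while both inputs are at distance of order $k^{-2}$, and this order is the
largest possible.

\begin{thebibliography}{99}

\bibitem{belzig} P.~Belzig, L.~Gao, G.~Smith and P.~Wu, ``Reverse-type data processing
inequality,'' arXiv:2411.19890.

\bibitem{bcg1} S.~G. Bobkov, G.~P. Chistyakov and F.~G\"otze, ``Entropic instability of Cramer's
characterization of the normal law,'' in \emph{Selected Works of Willem van Zwet}. Springer, 2012.

\bibitem{bcg2} S.~G. Bobkov, G.~P. Chistyakov and F.~G\"otze, ``Stability of Cramer's
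characterization of normal laws in information distances,'' arXiv:1512.03571.

\bibitem{cfp} T.~A. Courtade, M.~Fathi and A.~Pananjady, ``Quantitative stability of the entropy
power inequality,'' \emph{IEEE Trans. Inform. Theory}, vol.~64, 2018.

\bibitem{cuesta} J.~Cuesta, ``A stable quantum Darmois--Skitovich theorem,'' arXiv:1902.05298.

\bibitem{depalma} G.~De~Palma, ``The Wehrl entropy has Gaussian optimizers,'' \emph{Lett. Math.
Phys.}, vol.~108, 2018.

\bibitem{dtg} G.~De~Palma, D.~Trevisan and V.~Giovannetti, ``Gaussian states minimize the output
entropy of one-mode quantum Gaussian channels,'' \emph{Phys. Rev. Lett.}, vol.~118, 160503, 2017.

\bibitem{guha} S.~Guha, J.~H. Shapiro and R.~Garc\'ia-Patr\'on Sanchez, ``Thinning, photonic
beamsplitting, and a general discrete entropy power inequality,'' in \emph{Proc. IEEE Int. Symp.
Inform. Theory}, 2016.

\bibitem{jg} O.~Johnson and S.~Guha, ``A de Bruijn identity for discrete random variables,''
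arXiv:1701.07089.

\bibitem{karlin} S.~Karlin and W.~J. Studden, \emph{Tchebycheff Systems: With Applications in
Analysis and Statistics}. Interscience, 1966.

\bibitem{linnik} Yu.~V. Linnik and I.~V. Ostrovskii, \emph{Decomposition of Random Variables and
Vectors}. American Mathematical Society, 1977.

\bibitem{macys} J.~J. Ma\v{c}ys, ``Sharpness of bounds of stability for Raikov's theorem,''
\emph{J. Soviet Math.}, vol.~16, pp.~1410--1413, 1981.

\bibitem{moitra} A.~Moitra and M.~Saks, ``A polynomial time algorithm for lossy population
recovery,'' in \emph{Proc. IEEE Symp. Foundations of Computer Science}, 2013.

\bibitem{epni} OpenAI, ``The entropy photon-number inequality,'' preprint, github.com/openai/math,
September 2026.

\bibitem{psw} Y.~Polyanskiy, A.~T. Suresh and Y.~Wu, ``Sample complexity of population recovery,''
arXiv:1702.05574.

\end{thebibliography}

\end{document}
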